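# Short Proofs for Two-Phase Average-Cost Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the two theorems of de Farias and Van Roy [4] on approximate linear programming for finite average-cost problems in which every policy is irreducible. The first states that their second-phase linear program minimizes a weighted distance to an estimate of the differential cost function. Its original proof quotes a comparison result from the theory of stochastic shortest paths. We give a complete proof that replaces this theory with the classical maximum principle for Markov chains, itself proved in three sentences. The second theorem bounds the average cost of a policy that is greedy with respect to a lower bound on the differential cost function. Here we only shorten the original argument, to one line. With one additional term, and with the estimate in place of the differential cost function, the same line gives a bound for every feasible solution of the second-phase program.

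## 1 Introduction

Dynamic programming requires one number per state, which large control problems cannot afford. Approximate linear programming (ALP), due to Schweitzer and Seidmann [10], computes instead the coefficients of a few basis functions. For the average-cost criterion, de Farias and Van Roy [4] proposed doing this in two phases: one estimates the optimal average cost, and the other fits the differential cost function. Two theorems support their method, and we prove both at full strength. All results concern finite state and action spaces and irreducible policies. Our contribution is as follows:

**A limit-free proof of the characterization of the second phase.** The substance of [4, Theorem 1] is that every feasible approximation lies below the function being approximated. In [4], this fact is quoted without proof. Its usual proof iterates a stochastic shortest path operator and shows that the iterates converge, for instance by constructing a weighted norm in which the operator contracts [2, 3]. We instead examine a state where the approximation most exceeds its target. No iteration, contraction, matrix series or limit is needed.

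**A one-line proof of the performance bound.** We obtain [4, Theorem 2] by averaging the inequality $Th\le Th^*$ once.

**A bound that applies to the output of the algorithm.** As noted at the end of [4], the hypothesis of that performance bound cannot be verified for the second-phase solution. We show that its conclusion can indeed fail there, and we give a bound that holds for all feasible solutions.

The claim of simplicity has limits. The maximum principle is classical [6], and Akian and Gaubert [1], the closest work in method, use it to study fixed points of dynamic programming operators in much greater generality. Our proof of Theorem 1 is more elementary than the proof in [4] with its quoted step filled in as above, but we do not claim to improve on the maximum-principle argument itself. Our proof of Theorem 2 has the same ingredients as the original, which was already short. We have not found a simpler idea for that theorem.

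Other average-cost performance bounds appear in [5, 11]. More recent work gives occupation-weighted bounds for stochastic shortest path problems [7] and a method for selecting state-relevance weights in discounted ALP [9]. None of these results is used below.

## 2 Stochastic Control Problems and the Maximum Principle

Let $\mathcal S$ be a finite state space with a distinguished state $0$, and let each state have a finite, nonempty set of actions. A *policy* $u$ selects an action in each state, and thereby determines a cost vector $g_u$ and a transition matrix $P_u$. The following assumption, also made in [4], is in force throughout.

**Assumption 1 (Irreducibility).** *Under every policy $u$, each state can be reached from every other state along transitions of positive probability.*

Thus $P_u$ has a unique stationary distribution $\pi_u$, whose entries are positive, and the average cost of $u$ is $\lambda_u=\pi_u^Tg_u$. Let $u^*$ be a policy attaining $\lambda^*=\min_u\lambda_u$.

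Define $T_uh=g_u+P_uh$ and $Th=\min_uT_uh$, with the minimum taken state by state. A policy $u$ is *greedy with respect to $h$* if $T_uh=Th$. Such a policy exists because actions are chosen separately in each state. Since transition probabilities are nonnegative, $h\le h'$ implies $Th\le Th'$. Since $\pi_u^TP_u=\pi_u^T$, we have

$$\pi_u^TT_uh=\lambda_u+\pi_u^Th\qquad\text{for all } u \text{ and } h. \tag{1}$$

A *differential cost function* is a solution $h^*$ of Bellman's equation $Th^*=h^*+\lambda^*e$, where $e$ is the all-ones vector. Its existence is standard and is recovered in Lemma 3. For a vector $\nu>0$, we write $\|h\|_{1,\nu}=\sum_x\nu(x)|h(x)|$.

We will use the maximum principle in the following form.

**Lemma 1.** *Let $u$ be a policy. If $d(0)=0$ and $d(x)\le(P_ud)(x)$ for all $x\ne0$, then $d\le0$.*

**Proof:** If $d$ attains its maximum at $x\neq0$, then it also does so at every $y$ with $P_u(x,y)>0$, since otherwise the average $(P_ud)(x)$ would be less than $d(x)$. Start at any maximizer and follow a path of positive probability until it reaches $0$. Every state on the path is a maximizer, so $\max d=d(0)=0$. $\square$

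## 3 The second-phase ALP

Let $\Phi$ be a matrix whose columns are basis functions vanishing at state $0$. Given *state-relevance weights* $c>0$ and any real number $\lambda_2$, the *second-phase ALP* of [4] is

$$\begin{aligned}\max_r\quad&c^T\Phi r\\ \text{s.t.}\quad&(T\Phi r)(x)\ge\lambda_2+(\Phi r)(x),\quad\forall x\ne0.\end{aligned}\tag{2}$$

The first phase serves only to suggest a value of $\lambda_2$, so we do not need it. For real $\lambda$, let $h_\lambda$ denote a solution of

$$h(0)=0,\qquad h(x)=(Th)(x)-\lambda,\quad\forall x\ne0. \tag{3}$$

There is exactly one solution, as we verify in Lemma 2. The next result contains [4, Theorem 1].

**Theorem 1.** *Let Assumption 1 hold. Every feasible $r$ in (2) satisfies $\Phi r\le h_{\lambda_2}$. A feasible $r_2$ is optimal if and only if it minimizes $\|h_{\lambda_2}-\Phi r\|_{1,c}$ over the feasible region.*

**Proof:** Let $r$ be feasible, let $d=\Phi r-h_{\lambda_2}$, and let $u$ be greedy with respect to $h_{\lambda_2}$. Then $d(0)=0$. For $x\ne0$, subtracting (3) from the constraint in (2) gives

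$$d(x)\le(T\Phi r-Th_{\lambda_2})(x)\le(T_u\Phi r-T_uh_{\lambda_2})(x)=(P_ud)(x).$$

By Lemma 1, $d\le0$. Hence $\|h_{\lambda_2}-\Phi r\|_{1,c}=c^Th_{\lambda_2}-c^T\Phi r$, which is a constant minus the objective of (2). $\square$

This completes the proof. In [4], the existence and uniqueness of $h_\lambda$ are also quoted from stochastic shortest path theory. To show that no work is hidden in the definition, we derive both from Lemma 1. The existence argument is Howard's policy improvement [8].

**Lemma 2.** *For every real $\lambda$, equation (3) has exactly one solution.*

**Proof:** The proof of $d\le0$ above applies with any solution of (3) in place of $h_{\lambda_2}$, and any solution in place of $\Phi r$. Thus any two solutions bound each other, and they coincide.

For existence, fix a policy $u$ and consider the square linear system

$$v(0)=0,\qquad v(x)=(T_uv)(x)-\lambda,\quad\forall x\ne0.$$

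If $d$ solves the homogeneous system, Lemma 1 applied to $d$ and $-d$ gives $d=0$. The system therefore has a unique solution $v_u$.

Choose $u$ minimizing $e^Tv_u$, and let $w$ be greedy with respect to $v_u$. Since $T_wv_u\le T_uv_u$, at every state other than $0$ we have

$$v_w-v_u=T_wv_w-T_uv_u\le P_w(v_w-v_u).$$

Lemma 1 gives $v_w\le v_u$, and the choice of $u$ forces $v_w=v_u$. Hence $v_u(x)=(T_wv_u)(x)-\lambda=(Tv_u)(x)-\lambda$ for all $x\neq0$. $\square$

## 4 Performance bounds

Given $h$, fix any policy that is greedy with respect to it, and write $\lambda_h$ and $\pi_h$ for its average cost and stationary distribution. We begin with [4, Theorem 2], whose proof needs nothing from Section 3.

**Theorem 2.** *Let Assumption 1 hold, and let $h^*$ be a differential cost function. If $h\le h^*$, then $\lambda_h\le\lambda^*+\|h^*-h\|_{1,\pi_h}$.*

**Proof:** By (1), monotonicity of $T$ and Bellman's equation,

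$$\lambda_h+\pi_h^Th=\pi_h^TTh\le\pi_h^TTh^*=\lambda^*+\pi_h^Th^*.$$

Subtract $\pi_h^Th$ and use $h^*-h\ge0$. $\square$

Theorem 1 guarantees $\Phi r_2\le h_{\lambda_2}$, whereas Theorem 2 asks for $\Phi r_2\le h^*$. To close this gap, we compute the amount by which $h_\lambda$ violates Bellman's equation at state $0$. The formula is a version of the known relation between average-cost and stochastic shortest path problems [2]. Let $1_0$ denote the indicator of state $0$.

**Lemma 3.** *For every real $\lambda$,*

$$Th_\lambda=h_\lambda+\lambda e+\delta_\lambda1_0,\qquad\text{where}\quad\delta_\lambda=\min_u\frac{\lambda_u-\lambda}{\pi_u(0)}.$$

*In particular, $h_{\lambda^*}$ is a differential cost function.*

**Proof:** By (3), the first identity holds with some scalar $\delta$ in place of $\delta_\lambda$. For every $u$, (1) gives

$$\lambda_u=\pi_u^T(T_uh_\lambda-h_\lambda)\ge\pi_u^T(Th_\lambda-h_\lambda)=\lambda+\delta\pi_u(0),$$

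with equality when $u$ is greedy with respect to $h_\lambda$. Thus $\delta=\delta_\lambda$. Finally, $\delta_{\lambda^*}=0$ by the definition of $\lambda^*$. $\square$

**Theorem 3.** *Let Assumption 1 hold. For every real $\lambda$ and every $h\le h_\lambda$,*

$$\lambda_h\le\lambda^*+\|h_\lambda-h\|_{1,\pi_h}+(\lambda^*-\lambda)\left(\frac{\pi_h(0)}{\pi_{u^*}(0)}-1\right). \tag{4}$$

*In particular, (4) holds with $\lambda=\lambda_2$ and $h=\Phi r$ for every feasible $r$ in (2).*

**Proof:** By (1), monotonicity of $T$ and Lemma 3,

$$\lambda_h+\pi_h^Th=\pi_h^TTh\le\pi_h^TTh_\lambda=\lambda+\delta_\lambda\pi_h(0)+\pi_h^Th_\lambda.$$

Substituting $\delta_\lambda\le(\lambda^*-\lambda)/\pi_{u^*}(0)$ and rearranging gives (4). The last statement follows from Theorem 1. $\square$

For $\lambda=\lambda^*$, the last term of (4) vanishes and we recover the bound of Theorem 2. For $\lambda=\lambda_2$, the norm in (4) is the one minimized by the second-phase ALP, with $\pi_h$ in place of $c$. The following example shows that the last term is needed.

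**Example 1.** *Let $\mathcal S=\{0,1\}$. State $1$ has a single action, which costs $1$ and leads to state $0$. State $0$ has two actions. Action $a$ costs $1$ and leads to state $1$. Action $b$ costs $1+\gamma$, where $1/4<\gamma<3/4$, and leads to state $1$ with probability $1/4$, remaining at state $0$ otherwise. Action $a$ is optimal, with $\lambda^*=1$, $h^*=(0,0)$ and $\pi_{u^*}(0)=1/2$.*

*Take $\lambda_2=0$ and the single basis function $(0,1)$. The constraint in (2) is $r\le1$, so the solution is $h=\Phi r_2=(0,1)=h_{\lambda_2}$. The greedy action at state $0$ is $b$, because $1+\gamma+1/4<2$. Therefore $\pi_h=(4/5,1/5)$ and*

$$\lambda_h-\lambda^*=\frac{4\gamma}{5}>\frac15=\|h^*-h\|_{1,\pi_h}.$$

*The conclusion of Theorem 2 thus fails for $\Phi r_2$, although $\lambda_2\le\lambda^*$. In (4), the norm is zero and the last term is $3/5$, which the loss $4\gamma/5$ approaches as $\gamma$ increases to $3/4$.*

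## 5 Conclusions

For finite problems with irreducible policies, both theorems of [4] can be proved without stochastic shortest path theory. The characterization of the second phase follows from the maximum principle, and the performance bound from averaging a single inequality. The same averaging gives a bound for the policy that the algorithm actually produces.

That bound still involves $\pi_h$, which is known only after the weights have been chosen and the program solved. Li et al. [9] obtain a convergent weight update for discounted problems by using sufficiently smoothed randomized policies. Whether a similar scheme converges for the second-phase ALP is not addressed here.

## References

[1] M. Akian and S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. *Nonlinear Analysis*, 52(2):637–679, 2003. arXiv:math/0110108.

[2] D.P. Bertsekas. A new value iteration method for the average cost dynamic programming problem. *SIAM Journal on Control and Optimization*, 36(2):742–759, 1998.

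[3] D.P. Bertsekas and J.N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

[4] D.P. de Farias and B. Van Roy. Approximate linear programming for average-cost dynamic programming. In *Advances in Neural Information Processing Systems 15*, pages 1619–1626. MIT Press, 2003.

[5] D.P. de Farias and B. Van Roy. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. *Mathematics of Operations Research*, 31(3):597–620, 2006.

[6] P.G. Doyle and J.L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[7] A. Hansson and B. Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.

[8] R.A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[9] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

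[10] P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110:568–582, 1985.

[11] M.H. Veatch. Approximate linear programming for average cost MDPs. *Mathematics of Operations Research*, 38(3):535–544, 2013.
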